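# A short proof of consistency for the quantile LASSO with changepoints in panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile fused LASSO estimates a panel data model whose coefficients may change over a fixed follow-up period. Its consistency was studied by Maciak (2019). An elementary proof is given here, under weaker assumptions and with the sharper rate $n^{-1/2}+\lambda_n$, where $n$ is the number of panels and $\lambda_n$ is the tuning parameter. The triangle inequality, applied to the few observations with very small errors, bounds the objective function from below on the whole parameter space. Two variance bounds and Markov's inequality finish the proof, and shape constraints need no additional argument. It is also shown that, when a changepoint is present, the originally stated rate $\sqrt{\log n/n}$ holds if and only if $\lambda_n=O(\sqrt{\log n/n})$. This condition is missing from the original statement, but the tuning sequence proposed there satisfies it.

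*Keywords:* panel data, changepoints, quantile LASSO, convergence rate

## 1. Introduction

Quantile regression with a fused penalty is a robust way to estimate a model with changes at unknown times. Maciak [9] applied it to panels of option prices. Theorem 1 of that paper states that the coefficients are estimated at the rate $\sqrt{\log n/n}$, and the argument given for it ends with the bound $O_P(\delta_n)$ for an auxiliary sequence $(\delta_n)$. We give a short proof of a stronger bound. It implies $O_P(\delta_n)$ in all cases, and it implies the rate $\sqrt{\log n/n}$ for every tuning sequence for which that rate is true. The qualification is needed because the assumptions of [9] also admit tuning sequences for which the stated rate fails.

The proof in [9] approximates the objective function locally by a quadratic. It uses the identity of Knight [7], Taylor expansions of the univariate and bivariate error distributions, the central limit theorem, and a covariance inequality. The simplest earlier route known to us is the convexity method of Pollard [11] and Hjort and Pollard [5]. That method still has four steps: expanding the expected loss, bounding the variance of a remainder, passing from pointwise to uniform convergence, and confining the minimizer to a ball.

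The present proof needs none of these steps. It rests on a lower bound which holds for every sample and every parameter value, so there is nothing to expand or localize. The random quantities in this bound do not depend on the parameter, so there is nothing to make uniform. The estimator is only compared with the true parameter, so constraints are covered as well.

The ingredients have precedents in robust regression. Splitting the observations into two groups and applying the triangle inequality is standard for $L_1$ regression (see [6] or [10, Lemma 5.1]). There the large errors are treated in the worst case, so they must form a minority. The closest argument is that of Gao and Lafferty [4, Theorem 3.1], for errors with an atom at zero. They combine linear growth from the noiseless observations with a tangent bound for the others. This is done for the expected loss and transferred to the sample by an empirical process bound. The Gram matrix of the observations with small errors is used for the Huber loss in [12] and [3]. Our contribution is to apply these ideas directly to the sample loss, on a shrinking window with equal probability on both sides of the target quantile. A rate of the same form as ours is derived for a related model, without panels, in [2, Theorem 3.2].

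Section 2 recalls the estimator. Section 3 contains the basic inequality, the assumptions, and the results. Section 4 returns to option pricing. The two theorems are proved in the appendices.

## 2. Quantile fused LASSO

We work with the model

$$
Y_{ti}=\boldsymbol x_i^\top\boldsymbol\beta_t^*+\varepsilon_{ti},\qquad t=1,\dots,T,\quad i=1,\dots,n, \tag{1}
$$

where $\boldsymbol x_i\in\mathbb R^p$. The numbers $p$ and $T$ and the true parameter $\mathbb B^*=(\boldsymbol\beta_1^*,\dots,\boldsymbol\beta_T^*)$ are fixed, while $n\to\infty$. A time $t\ge 2$ is a changepoint if $\boldsymbol\beta_t^*\ne\boldsymbol\beta_{t-1}^*$.

For $\tau\in(0,1)$, let $\rho_\tau(e)=e(\tau-\mathbb I_{\{e<0\}})$ be the check function of [1]. The estimator of [9] minimizes

$$
Q_n(\mathbb B)=\sum_{t=1}^T\sum_{i=1}^n\rho_\tau(Y_{ti}-\boldsymbol x_i^\top\boldsymbol\beta_t)+n\lambda_n\sum_{t=2}^T\|\boldsymbol\beta_t-\boldsymbol\beta_{t-1}\|_2 \tag{2}
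$$

over $\mathbb B=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_T)\in\mathbb R^{p\times T}$, possibly under shape constraints. The only property of the estimator $\widehat{\mathbb B}$ needed for consistency is

$$
Q_n(\widehat{\mathbb B})\le Q_n(\mathbb B^*). \tag{3}
$$

This holds for every minimizer of (2) over any set containing $\mathbb B^*$. We write $\lambda_n^*=\lambda_n$ if the model has a changepoint and $\lambda_n^*=0$ otherwise.

## 3. Consistency in the panel data model

The following lemma gives two lower bounds for an increment of the check function. The case $w=1$ will be used for small errors and the case $w=0$ for all others.

**Lemma 1.** *Let $e,v\in\mathbb R$ and $w\in\{0,1\}$, and put $z=\tau-\frac12+\frac12(1-w)\operatorname{sgn}(e)$. Then*

$$
\rho_\tau(e-v)-\rho_\tau(e)\ \ge\ \tfrac12\,w|v|-zv-w|e|.
$$

Indeed, $\rho_\tau(e)=\frac12|e|+(\tau-\frac12)e$, so the left side equals $\frac12(|e-v|-|e|)-(\tau-\frac12)v$. For $w=1$ use $|e-v|\ge|v|-|e|$. For $w=0$ use $|e-v|\ge\operatorname{sgn}(e)(e-v)=|e|-\operatorname{sgn}(e)v$. This proves the lemma.

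**Assumptions:**

**(A1)** The vectors $(\varepsilon_{1i},\dots,\varepsilon_{Ti})$ are independent over $i$. Every $\varepsilon_{ti}$ has the same continuous distribution function $F$, with $F(0)=\tau$. There are constants $f_0,s_0>0$ such that

$$
|F(s)-\tau|\ge f_0|s|\qquad\text{for } |s|\le s_0. \tag{4}
$$

**(A2)** The vectors $\boldsymbol x_i$ are nonrandom, or they are mutually independent and independent of the errors. There are constants $M,c>0$ such that $\|\boldsymbol x_i\|_2\le M$ for all $i$ and, for all large $n$, the smallest eigenvalue of $n^{-1}\sum_{i=1}^n\mathbb E[\boldsymbol x_i\boldsymbol x_i^\top]$ is at least $c$.

**(A3)** The positive nonrandom sequences $(\lambda_n)$ and $(\delta_n)$ satisfy $\lambda_n\to0$, $\delta_n\to0$, $n^{1/2}\delta_n\to\infty$, and $\lambda_n/\delta_n\to0$.

These are the assumptions of [9] with several requirements removed: stationarity beyond the common marginal law, all conditions on bivariate distributions, and the upper bound on the density.

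Two conditions of [9] are made explicit here, in the sense in which the proof there uses them. First, the bound on $\boldsymbol x_i$ does not depend on $n$. Second, positivity of the density $f$ near zero is expressed by (4). Condition (4) holds if $f$ is bounded away from zero near the origin. It also holds if $F'(0)=f(0)>0$, as in the Taylor expansion of [9]. Pointwise positivity of an arbitrary version of $f$ would not suffice: for $f(s)=|s|$ on $0<|s|\le1$ and $f(0)=1$, the sample median converges only at the rate $n^{-1/4}$ (cf. [7]).

**Theorem 1.** *Suppose that (A1)–(A3) hold. Then every estimator satisfying (3) obeys*

$$
\sum_{t=1}^T\|\widehat{\boldsymbol\beta}_t-\boldsymbol\beta_t^*\|_1=O_P\big(n^{-1/2}+\lambda_n^*\big).
$$

*In particular, this sum is $o_P(\delta_n)$. If $\lambda_n=O(\sqrt{\log n/n})$, or if there is no changepoint, then*

$$
\|\widehat{\boldsymbol\beta}_t-\boldsymbol\beta_t^*\|_1=O_P\left(\sqrt{\frac{\log n}{n}}\right)\qquad\text{for all } t=1,\dots,T. \tag{5}
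$$

The proof is given in Appendix A, where (A.5) is an explicit finite sample bound. For the choice $\delta_n=\sqrt{\log n/n}$ made in [9], the theorem gives (5) for every $\lambda_n$ allowed by (A3). For the sequence $\lambda_n=n^{-1}(\log n)^{1/2}$ proposed there, it gives $O_P(n^{-1/2})$.

Assumption (A3) alone, however, allows $\lambda_n$ to vanish arbitrarily slowly. The shrinkage bias familiar from the least squares LASSO (see [8]) then dominates. The next result makes this precise. It is not used in the proof of Theorem 1.

**Theorem 2.** *Suppose that (A1) and (A2) hold, that $F$ has a density bounded near zero, and that the model has a changepoint. Let $\widehat{\mathbb B}$ minimize (2) over $\mathbb R^{p\times T}$, or over a set containing a fixed neighborhood of $\mathbb B^*$. If $\sum_t\|\widehat{\boldsymbol\beta}_t-\boldsymbol\beta_t^*\|_1=O_P(r_n)$ for a nonrandom sequence with $n^{-1/2}\le r_n\to0$, then $\lambda_n=O(r_n)$.*

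Hence, under the assumptions of [9], the minimizer of (2) satisfies (5) exactly in the cases listed in Theorem 1.

For a concrete example, take $p=1$, $\boldsymbol x_i=1$, $T=2$, $\mathbb B^*=(0,1)$, $\tau=1/2$, and independent standard normal errors. With $\lambda_n=n^{-1/4}$ and $\delta_n=n^{-1/8}$, all assumptions of [9] hold, but (5) fails by Theorem 2.

## 4. Application to option pricing

In option pricing, $\boldsymbol x_i=\boldsymbol\varphi(x_i)$, where the strike $x_i$ lies in a compact interval $\mathcal D$ and $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_p)^\top$ is a polynomial or spline basis. Suppose that the basis functions are continuous and linearly independent on $\mathcal D$, and that the strikes form an equidistant grid of $\mathcal D$. Then $n^{-1}\sum_i\boldsymbol x_i\boldsymbol x_i^\top$ converges to the average of $\boldsymbol\varphi\boldsymbol\varphi^\top$ over $\mathcal D$, which is positive definite. Thus (A2) holds with $M=\max_{x\in\mathcal D}\|\boldsymbol\varphi(x)\|_2$.

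To exclude arbitrage, [9] imposes linear constraints which make the fitted price non-increasing and convex in the strike. If the true price functions in (1) satisfy these constraints, the constrained estimator satisfies (3). Under (A1) and (A3), Theorem 1 then gives

$$
\max_{1\le t\le T}\ \sup_{x\in\mathcal D}\big|\boldsymbol\varphi(x)^\top\widehat{\boldsymbol\beta}_t-\boldsymbol\varphi(x)^\top\boldsymbol\beta_t^*\big|=O_P\big(n^{-1/2}+\lambda_n^*\big).
$$

This includes a true parameter on the boundary of the constraint set, as happens when the price is linear over a range of strikes.

## 5. Conclusion

Consistency of the quantile fused LASSO in short panels follows from one pointwise inequality and elementary moment bounds. The dependence within a panel may be arbitrary, and any constraints satisfied by the true model may be imposed. When a changepoint is present, the term $\lambda_n$ in the rate cannot in general be improved. The argument gives rates only. For a limit distribution, a quadratic approximation as in [5] remains the natural tool.

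## Appendix A. Proof of Theorem 1

Let $0<q<f_0s_0$, to be chosen at the end, and define

$$
w_{ti}=\mathbb I_{\{|F(\varepsilon_{ti})-\tau|\le q\}},\qquad z_{ti}=\tau-\tfrac12+\tfrac12(1-w_{ti})\operatorname{sgn}(\varepsilon_{ti}).
$$

By (4), $F(-s_0)<\tau-q$ and $F(s_0)>\tau+q$. So $w_{ti}=1$ forces $|\varepsilon_{ti}|<s_0$, and then $|\varepsilon_{ti}|\le q/f_0$ by (4) again. If $w_{ti}=0$, then $\varepsilon_{ti}$ has the sign of $F(\varepsilon_{ti})-\tau$. Since $F(\varepsilon_{ti})$ is uniform on $(0,1)$,

$$
\mathbb E\,w_{ti}=2q,\qquad \mathbb E\,z_{ti}=\tau-\tfrac12+\tfrac12\big[(1-\tau-q)-(\tau-q)\big]=0. \tag{A.1}
$$

With $\|\cdot\|_F$ denoting the Frobenius norm, put

$$
\boldsymbol S_t=\sum_{i=1}^n z_{ti}\boldsymbol x_i,\qquad \boldsymbol A_t=\sum_{i=1}^n w_{ti}\boldsymbol x_i\boldsymbol x_i^\top,
$$

$$
R=\sum_{t=1}^T\Big(\|\boldsymbol S_t\|_2+\frac{\|\boldsymbol A_t-\mathbb E\boldsymbol A_t\|_F}{2M}\Big),\qquad V=\sum_{t=1}^T\sum_{i=1}^n w_{ti}|\varepsilon_{ti}|.
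$$

The sums $\boldsymbol S_t$ and $\boldsymbol A_t$ have independent terms, of norm at most $M$ and $M^2$ respectively, and $\mathbb E\boldsymbol S_t=\boldsymbol 0$ by (A.1). Adding variances gives $\mathbb E\|\boldsymbol S_t\|_2^2\le nM^2$ and $\mathbb E\|\boldsymbol A_t-\mathbb E\boldsymbol A_t\|_F^2\le nM^4$. Using also $w_{ti}|\varepsilon_{ti}|\le w_{ti}\,q/f_0$, we obtain

$$
\mathbb E R\le 2TM\sqrt n,\qquad \mathbb E V\le 2Tnq^2/f_0. \tag{A.2}
$$

For every $\boldsymbol u\in\mathbb R^p$ we have $|\boldsymbol x_i^\top\boldsymbol u|\le M\|\boldsymbol u\|_2$. Since $\mathbb E\boldsymbol A_t=2q\sum_i\mathbb E[\boldsymbol x_i\boldsymbol x_i^\top]$, Assumption (A2) yields

$$
M\|\boldsymbol u\|_2\sum_{i=1}^n w_{ti}|\boldsymbol x_i^\top\boldsymbol u|\ \ge\ \boldsymbol u^\top\boldsymbol A_t\boldsymbol u\ \ge\ \big(2cnq-\|\boldsymbol A_t-\mathbb E\boldsymbol A_t\|_F\big)\|\boldsymbol u\|_2^2. \tag{A.3}
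$$

Let $\boldsymbol u_t=\widehat{\boldsymbol\beta}_t-\boldsymbol\beta_t^*$ and $\Delta=\sum_t\|\boldsymbol u_t\|_2$. The penalty at $\mathbb B^*$ exceeds the penalty at $\widehat{\mathbb B}$ by at most $2n\lambda_n^*\Delta$. With a changepoint this is the triangle inequality, and without one the penalty at $\mathbb B^*$ is zero. Now apply (3), then Lemma 1 with $(e,v,w)=(\varepsilon_{ti},\boldsymbol x_i^\top\boldsymbol u_t,w_{ti})$, and then (A.3):

$$
\begin{aligned}
0\ \ge\ Q_n(\widehat{\mathbb B})-Q_n(\mathbb B^*)
&\ \ge\ \sum_{t=1}^T\Big(\frac12\sum_{i=1}^n w_{ti}|\boldsymbol x_i^\top\boldsymbol u_t|-\boldsymbol S_t^\top\boldsymbol u_t\Big)-V-2n\lambda_n^*\Delta\\
&\ \ge\ \Big(\frac{cnq}{M}-R-2n\lambda_n^*\Big)\Delta-V.
\end{aligned}
\tag{A.4}
$$

Finally, fix $\eta\in(0,1/2)$ and choose

$$
q=\frac{4M}{c}\Big(\frac{TM}{\eta\sqrt n}+\lambda_n^*\Big),
$$

which is below $f_0s_0$ for large $n$. By (A.2) and Markov's inequality, with probability at least $1-2\eta$ we have both $R\le2TM\sqrt n/\eta$ and $V\le2Tnq^2/(f_0\eta)$. On this event the coefficient of $\Delta$ in (A.4) is at least $cnq/(2M)$, so

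$$
\Delta\ \le\ \frac{2MV}{cnq}\ \le\ \frac{16\,TM^2}{c^2f_0\,\eta}\Big(\frac{TM}{\eta\sqrt n}+\lambda_n^*\Big). \tag{A.5}
$$

As $\eta$ is arbitrary and $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_2$, this proves the rate $O_P(n^{-1/2}+\lambda_n^*)$. By (A3), $n^{-1/2}+\lambda_n^*=o(\delta_n)$. In the two cases named in the theorem it is also $O(\sqrt{\log n/n})$, which gives (5). ∎

## Appendix B. Proof of Theorem 2

Keep the notation $\boldsymbol u_t$ and $\Delta$, and let $k$ be a changepoint. Choose $K$ such that the event $E_n=\{\Delta\le Kr_n\}$ has probability at least $1/2$ for all large $n$. On $E_n$ and for large $n$, the estimated jump $\boldsymbol d=\widehat{\boldsymbol\beta}_k-\widehat{\boldsymbol\beta}_{k-1}$ satisfies

$$
\|\boldsymbol d\|_2\ge\|\boldsymbol\beta_k^*-\boldsymbol\beta_{k-1}^*\|_2-Kr_n>r_n.
$$

Put $\boldsymbol a=\boldsymbol d/\|\boldsymbol d\|_2$ and replace $\widehat{\boldsymbol\beta}_t$ by $\widehat{\boldsymbol\beta}_t-r_n\boldsymbol a$ for all $t\ge k$. The new parameter is within $O(r_n)$ of $\mathbb B^*$, so it is admissible for large $n$. Only the jump at $k$ changes, and the penalty falls by exactly $n\lambda_nr_n$.

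For $t\ge k$, the residual $\varepsilon_{ti}-\boldsymbol x_i^\top\boldsymbol u_t$ changes by $r_n\boldsymbol x_i^\top\boldsymbol a$. Its old and new values both lie within $b_n=M(K+1)r_n$ of $\varepsilon_{ti}$. If $|\varepsilon_{ti}|>b_n$, then $\rho_\tau$ is linear between these values, with slope $\psi_{ti}=\tau-\mathbb I_{\{\varepsilon_{ti}<0\}}$. In any case, $\psi_{ti}$ and all difference quotients of $\rho_\tau$ lie in $[\tau-1,\tau]$, so they differ by at most one. The loss of this observation therefore increases by at most

$$
r_n\psi_{ti}\,\boldsymbol x_i^\top\boldsymbol a+r_nM\,\mathbb I_{\{|\varepsilon_{ti}|\le b_n\}}.
$$

Since $\widehat{\mathbb B}$ is a minimizer, the total increase of the loss is at least the decrease of the penalty. Dividing by $r_n$, we obtain

$$
n\lambda_n\,\mathbb I_{E_n}\ \le\ \sum_{t=k}^T\Big(\Big\|\sum_{i=1}^n\psi_{ti}\boldsymbol x_i\Big\|_2+M\sum_{i=1}^n\mathbb I_{\{|\varepsilon_{ti}|\le b_n\}}\Big).
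$$

For each $t$, the vectors $\psi_{ti}\boldsymbol x_i$ are independent, centered, and of norm at most $M$. Let $f_1$ bound the density near zero. Taking expectations gives, for large $n$,

$$
\tfrac12\,n\lambda_n\ \le\ TM\big(\sqrt n+2f_1nb_n\big)=O(nr_n),
$$

and hence $\lambda_n=O(r_n)$. ∎
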